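# Strong convergence of the viscosity subgradient extragradient method under condition $(S)_+$ in place of a contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Qin and Cho proved that an inertial subgradient extragradient method converges in norm for solvable variational inequalities with a pseudomonotone, Lipschitz and sequentially weakly continuous operator, provided that its viscosity map $f$ is a contraction. We keep their iteration and their other hypotheses, and assume instead that $f$ is bounded on bounded sets and that $I-f$ is of class $(S)_+$. Every bounded sequence of iterates is then relatively compact in norm, and its cluster points are solutions. Simple growth conditions give boundedness. A bounded sequence of iterates converges if $f$ is also continuous and satisfies a sign condition on the solution set alone. It converges as well if $I-f$ is the Lipschitz gradient of a possibly nonconvex function with at most countably many stationary points on that set. For nonexpansive $f$ we obtain an exact criterion: the conclusion of the original theorem holds for all problems and all translates $f+b$ if and only if $I-f$ is a homeomorphism of the space.

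**Keywords** Variational inequality · Subgradient extragradient method · Viscosity method · Pseudomonotone mapping · Condition $(S)_+$

**Mathematics Subject Classification** 47J20 · 47J25 · 47H09 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. This paper concerns the problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{VIP}$$

We write $\Omega$ for its solution set and suppose that $\Omega\neq\emptyset$.

Korpelevich's extragradient method [1] solves (VIP) with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] showed that a half-space can replace $C$ in the second projection. Tan, Qin and Cho [3] combined this idea with inertia, the step size rule of Liu and Yang [4], and the viscosity step
$$x_{n+1}=\varphi_nf(x_n)+(1-\varphi_n)z_n,$$
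where $z_n$ is the extragradient point. Their main theorem [3, Theorem 3.1] assumes that $M$ is pseudomonotone, Lipschitz and sequentially weakly continuous, and that $f$ is a contraction. It states that $\{x_n\}$ converges in norm to the unique solution of

$$x=P_\Omega f(x). \tag{1.1}$$

Recent work on related methods addresses the assumptions on $M$ [5], the step sizes [6] and the projections [7]. Our subject is the assumption on $f$. This map both produces norm convergence and decides which solution is found.

The contraction hypothesis comes from Moudafi [8]. Suzuki [9] weakened it to the Meir–Keeler condition. Yamada's hybrid steepest descent method [10] allows $I-f$ to be any Lipschitz, strongly monotone operator. Extragradient versions of that method are due to Maingé [11] and, for pseudomonotone $M$, to Thong et al. [12]. In all these results $I-f$ is uniformly monotone.

Without uniform monotonicity, Ogura and Yamada [13] and Cabot [14] obtained convergence to the set of selected solutions in finite dimensions. The infinite-dimensional results known to us need extra information, such as inf-compactness, an error bound for the constraint problem, or a condition linking the parameters to that problem; see [15, 16].

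We show that the two tasks of $f$ can be separated. Compactness comes from the classical condition $(S)_+$ of Browder and Skrypnik [17, Chapter 27]. This condition holds, for example, when $f$ is a contraction plus an arbitrary compact map, and it is automatic in finite dimensions. Selection then depends only on the values of $f$ on $\Omega$. Under the hypotheses of [3] on $C$, $M$ and the parameters, we prove the following.

1. If $f$ is bounded on bounded sets and $I-f$ is of class $(S)_+$, then every bounded sequence of iterates is relatively compact and approaches $\Omega$ (Theorem 3.1). Neither continuity nor monotonicity of $I-f$ is needed. Lemma 3.3 gives conditions for boundedness.
2. Such a sequence converges in norm to $x^\dagger\in\Omega$ if $f$ is continuous and $\langle x-f(x),x-x^\dagger\rangle>0$ on $\Omega\setminus\{x^\dagger\}$ (Theorem 3.2). This contains [3, Theorem 3.1] and covers the classes of maps used in [8–12]. For Lipschitz $f$, Theorem 3.3 replaces the sign condition by a stability or gradient assumption.
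3. If $I-f$ is monotone and Lipschitz, and $(S)_+$ fails at a point not fixed by $f$, then the conclusion of item 2 fails for some $M$. This is true of every method whose iterates depend continuously on $M$ (Theorem 3.4).
4. For nonexpansive $f$, the conclusion of [3, Theorem 3.1] holds for all problems and all translates $f+b$ exactly when $I-f$ is a homeomorphism of $\mathcal H$ (Theorem 3.5).

Condition $(S)_+$ is normally applied to approximate solutions of an equation, which can be tested against their own weak limit. Viscosity iterates satisfy no such equation. The main step below tests them against their projections onto growing polytopes in $\Omega$, and shows that suitably chosen projections converge in norm.

Section 2 contains the tools, Section 3 the results and proofs, and Section 4 some examples. Section 5 concludes.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. For a nonempty closed convex set $K$, the projection $P_K$ satisfies

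$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad \|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2\qquad(y\in K). \tag{2.1}$$

We write $N_K(x)$ for the normal cone of $K$ at $x$. Throughout,
$$G:=I-f,$$
and $Z$ is the solution set of (1.1). Thus $x\in Z$ if and only if $x\in\Omega$ and $\langle Gx,y-x\rangle\ge0$ for all $y\in\Omega$.

A mapping $A:\mathcal H\to\mathcal H$ is called

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$, and *strictly monotone* if the inequality is strict for $x\ne y$;
- *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- *of class $(S)_+$ at $q$* if $v_k\rightharpoonup q$ and $\limsup_k\langle Av_k,v_k-q\rangle\le0$ imply $v_k\to q$, and *of class $(S)_+$* if this holds at every $q$.

Strongly monotone maps are of class $(S)_+$. The class is preserved by adding a map $B$ that takes bounded sets to relatively compact sets, because then $\langle Bv_k,v_k-q\rangle\to0$.

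If $f$ is nonexpansive, expanding $\|f(x)-f(y)\|^2\le\|x-y\|^2$ gives

$$\|Gx-Gy\|^2\le2\langle Gx-Gy,x-y\rangle. \tag{2.2}$$

For continuous pseudomonotone $M$, Minty's lemma states that

$$\Omega=\{q\in C:\langle Mx,x-q\rangle\ge0\ \ \forall x\in C\}. \tag{2.3}$$

In particular, $\Omega$ is closed and convex.

The first lemma is a variant of the subsequence arguments of Maingé [18] and of Saejung and Yotkaew [19].

**Lemma 2.1** Let $\varphi_n>0$, $\varphi_n\to0$ and $\sum\varphi_n=\infty$. Let $\{a_n\}$ be bounded and $\{b_n\}$ bounded above, with $a_{n+1}\le a_n+\varphi_nb_n$ for large $n$. Then some subsequence satisfies $a_{n_j}\to\limsup_na_n$ and $\liminf_jb_{n_j}\ge0$.

*Proof* Put $a=\limsup a_n$. If the claim fails, there are $\delta>0$ and $N$ such that, for $n\ge N$, the inequality $a_n\ge a-\delta$ implies $b_n\le-\delta$. Enlarge $N$ so that the recursion holds and $\varphi_nb_n\le\delta/2$ for $n\ge N$.

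Since $\sum\varphi_n=\infty$ and $\{a_n\}$ is bounded, $a_m<a-\delta$ for some $m\ge N$. For $n\geq m$, either $a_n<a-\delta$ and $a_{n+1}\le a-\delta/2$, or else $a_{n+1}\le a_n$. By induction $a_n\le a-\delta/2$ for all $n\ge m$, a contradiction. ∎

**Lemma 2.2** Let $G$ be monotone and continuous, let $\Omega$ be closed and convex, and let $p\in\Omega$. If $\langle Gx,x-p\rangle>0$ whenever $\|x-p\|\ge R$, then $Z$ is nonempty, closed and convex.

*Proof* The variational inequality for a continuous monotone map on a nonempty bounded closed convex set has a solution [20, Chapter III]. Apply this to $G$ on $\{x\in\Omega:\|x-p\|\le R\}$. A solution satisfies $\langle Gx,x-p\rangle\le0$. It therefore lies in the open ball, and so belongs to $Z$. Minty's lemma shows that $Z$ is closed and convex. ∎

**Lemma 2.3** Let $G$ be $\ell$-Lipschitz and let $\Omega$ be closed and convex. For each $q\in\Omega$ there is a unique locally Lipschitz curve $\psi(t)=\Phi_tq$ in $\Omega$, defined for $t\ge0$, with $\psi(0)=q$ and

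$$\nu(t):=-\psi'(t)-G\psi(t)\in N_\Omega(\psi(t))\quad\text{for a.e. }t. \tag{2.4}$$

The maps $\Phi_t$ form a semigroup, and $\|\Phi_tq-\Phi_tq'\|\le e^{\ell t}\|q-q'\|$. Almost everywhere,

$$\|\psi'\|^2+\|\nu\|^2=\|G\psi\|^2,\qquad\langle G\psi,\psi'\rangle=-\|\psi'\|^2. \tag{2.5}$$

*Proof* Existence and uniqueness follow from [21, Theorem 3.17], applied to the maximal monotone operator $N_\Omega+G+\ell I$. Gronwall's inequality gives the estimate for $\Phi_t$. The function $s\mapsto\langle\nu(t),\psi(s)-\psi(t)\rangle$ has a maximum at $s=t$. Hence $\langle\nu,\psi'\rangle=0$ almost everywhere, which gives (2.5). ∎

## 3 Main results

### 3.1 Compactness of the iterates

We use the following conditions. Conditions (C1), (C2) and (C4) are those of [3], while (C3) replaces the contraction hypothesis.

**(C1)** $C$ is nonempty, closed and convex, and $\Omega\ne\emptyset$.

**(C2)** $M$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$, and sequentially weakly continuous on $C$.

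**(C3)** $f:\mathcal H\to\mathcal H$ is bounded on bounded sets, and $G=I-f$ is of class $(S)_+$.

**(C4)** $\varphi_n\in(0,1)$, $\varphi_n\to0$, $\sum\varphi_n=\infty$, $\epsilon_n>0$ and $\epsilon_n/\varphi_n\to0$.

The next condition serves only to bound the iterates.

**(C5)** At least one of the following holds:

- (a) $\|f(x)\|=O(1+\|x\|)$ and $\limsup_{\|x\|\to\infty}\langle f(x),x\rangle/\|x\|^2<1$;
- (b) $f$ is nonexpansive, and its fixed point set is nonempty and bounded;
- (c) $\|f(x)\|=O(1+\|x\|)$ and $C$ is bounded.

The iteration is [3, Algorithm 3.1]. We omit its stopping test, which may end the run at a point of $\Omega\setminus Z$. Since the iterates can leave $C$, we take $f$ to be defined on $\mathcal H$. A contraction given on $C$ extends to the contraction $f\circ P_C$.

**Algorithm 3.1**

*Initialization.* Fix $\theta>0$, $\lambda_1>0$, $\eta\in(0,1)$, $\beta\in(0,2/(1+\eta))$, a summable sequence $\xi_n\ge0$, and $x_0,x_1\in\mathcal H$. For $n\ge1$ perform the following steps.

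*Step 1.* Set $u_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$.

*Step 2.* Set $y_n=P_C(u_n-\lambda_nMu_n)$.

*Step 3.* Set $z_n=P_{T_n}(u_n-\beta\lambda_nMy_n)$, where
$$T_n=\{x:\langle u_n-\lambda_nMu_n-y_n,x-y_n\rangle\le0\}.$$

*Step 4.* Set $x_{n+1}=\varphi_nf(x_n)+(1-\varphi_n)z_n$. With
$$r_n=\big(\|u_n-y_n\|^2+\|z_n-y_n\|^2\big)^{1/2},\qquad \Delta_n=\langle Mu_n-My_n,z_n-y_n\rangle,$$
put
$$\lambda_{n+1}=\begin{cases}\min\{\eta r_n^2/(2\Delta_n),\ \lambda_n+\xi_n\},&\Delta_n>0,\\ \lambda_n+\xi_n,&\text{otherwise.}\end{cases}$$

The next lemma is essentially [3, Lemmas 3.1–3.3]. We include the proof to show that it does not involve $f$.

**Lemma 3.1** Suppose that (C1) and (C2) hold.

(i) There is $c>0$ such that, for all large $n$ and all $p\in\Omega$,
$$\|z_n-p\|^2\le\|u_n-p\|^2-cr_n^2.$$

(ii) If $u_{n_j}\rightharpoonup q$ and $r_{n_j}\to0$, then $q\in\Omega$.

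*Proof* Since $2\Delta_n\le Lr_n^2$, we have $\lambda_n\ge\min\{\lambda_1,\eta/L\}$. Also $\lambda_{n+1}\le\lambda_n+\xi_n$, so $\{\lambda_n\}$ has a positive limit.

(i) We have $p\in C\subset T_n$ and $\langle My_n,y_n-p\rangle\ge0$. Hence (2.1) gives
$$\|z_n-p\|^2\le\|u_n-p\|^2-\|u_n-z_n\|^2-2\beta\lambda_n\langle My_n,z_n-y_n\rangle.$$
Because $z_n\in T_n$,
$$\lambda_n\langle My_n,z_n-y_n\rangle\ge\langle u_n-y_n,z_n-y_n\rangle-\lambda_n\Delta_n.$$
Moreover, $\|u_n-z_n\|^2=r_n^2-2\langle u_n-y_n,z_n-y_n\rangle$ and $2\lambda_{n+1}\Delta_n\le\eta r_n^2$. Therefore
$$\|z_n-p\|^2\le\|u_n-p\|^2-\Big(1-|1-\beta|-\beta\eta\frac{\lambda_n}{\lambda_{n+1}}\Big)r_n^2.$$
The bracket tends to $1-|1-\beta|-\beta\eta$, which is positive.

(ii) We have $y_{n_j}\rightharpoonup q$, so $q\in C$. If $Mq=0$ we are done. Otherwise $\liminf\|My_{n_j}\|\ge\|Mq\|>0$.

Fix $x\in C$. By (2.1), $\lambda_n\langle Mu_n,x-y_n\rangle\ge\langle u_n-y_n,x-y_n\rangle$. Since $M$ is Lipschitz, there are $\delta_j\to0$ with $\langle My_{n_j},x-y_{n_j}\rangle+\delta_j\ge0$. The points $v_j=x+\delta_jMy_{n_j}/\|My_{n_j}\|^2$ tend to $x$ and satisfy $\langle My_{n_j},v_j-y_{n_j}\rangle\ge0$. Pseudomonotonicity gives $\langle Mv_j,v_j-y_{n_j}\rangle\ge0$, and in the limit $\langle Mx,x-q\rangle\ge0$. Now apply (2.3). ∎

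**Lemma 3.2** Suppose that (C1), (C2) and (C4) hold. There are $c_1,c_2>0$ such that, for all large $n$ and all $p\in\Omega$,

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-c_1r_n^2-2\varphi_n\langle Gx_n,x_n-p\rangle\\&+2\epsilon_n\|x_n-p\|+2\epsilon_n^2+c_2\varphi_n^2\|Gx_n\|^2.\end{aligned} \tag{3.1}$$

*Proof* Put $s_n=\varphi_nx_n+(1-\varphi_n)z_n$, so that $x_{n+1}=s_n-\varphi_nGx_n$. Take $n$ so large that $\varphi_n\le1/2$ and Lemma 3.1(i) applies. Since $\|u_n-x_n\|\le\epsilon_n$,
$$\|s_n-p\|^2\le(\|x_n-p\|+\epsilon_n)^2-\tfrac c2r_n^2,\qquad\|s_n-x_n\|\le\epsilon_n+\sqrt2\,r_n.$$
We expand
$$\|x_{n+1}-p\|^2=\|s_n-p\|^2-2\varphi_n\langle Gx_n,x_n-p\rangle-2\varphi_n\langle Gx_n,s_n-x_n\rangle+\varphi_n^2\|Gx_n\|^2.$$
By Young's inequality, the third term is at most $\epsilon_n^2+\frac c4r_n^2+(1+\frac8c)\varphi_n^2\|Gx_n\|^2$. This proves (3.1) with $c_1=c/4$ and $c_2=2+8/c$. ∎

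**Lemma 3.3** Suppose that (C1)–(C5) hold. Then $\{x_n\}$ is bounded. In cases (a) and (b), for each $p\in\Omega$ there are $\delta>0$ and $R\ge1$ such that

$$\langle Gx,x-p\rangle\ge\delta\big(\|x-p\|+\|Gx\|^2\big)\quad\text{whenever }\|x-p\|\ge R. \tag{3.2}$$

*Proof* In case (a), $\langle Gx,x\rangle$ is at least a positive multiple of $\|x\|^2$ for large $\|x\|$, and $\|Gx\|=O(1+\|x\|)$. This gives (3.2).

In case (b), take a fixed point $a$ of $f$, and take $\rho>0$ such that every fixed point lies at distance less than $\rho$ from $a$. We claim that
$$\delta_0:=\rho^{-1}\inf_{\|x-a\|=\rho}\langle Gx,x-a\rangle>0.$$
Otherwise (2.2) gives points $v_k$ on this sphere with $Gv_k\to0$. A subsequence converges weakly, and hence in norm by $(S)_+$. Its limit is a fixed point on the sphere, which is impossible.

Monotonicity along rays from $a$ now gives $\langle Gx,x-a\rangle\ge\delta_0\|x-a\|$ for $\|x-a\|\ge\rho$. Combining this with (2.2), we get for such $x$
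$$\begin{aligned}\langle Gx,x-p\rangle&\ge\tfrac{\delta_0}2\|x-a\|+\tfrac14\|Gx\|^2-\|Gx\|\,\|a-p\|\\&\ge\tfrac{\delta_0}2\|x-a\|+\tfrac18\|Gx\|^2-2\|a-p\|^2.\end{aligned}$$
So (3.2) holds in this case too.

Put $d_n=\|x_n-p\|$. In cases (a) and (b), inequalities (3.1), (3.2) and (C4) show that $d_{n+1}\le d_n$ whenever $n$ is large and $d_n\ge R$.

The same holds in case (c) for a suitable $R$. Indeed, for large $d_n$ we have $r_n\ge d_n-\epsilon_n-\operatorname{diam}C\ge d_n/2$, while the last four terms of (3.1) are $O(\varphi_nd_n^2)$.

Finally, if $n$ is large and $d_n<R$, then (3.1) bounds $d_{n+1}$ by a constant. Hence $\{d_n\}$ is bounded. ∎

**Lemma 3.4** Suppose that (C1)–(C4) hold and that $\{x_n\}$ is bounded. For each nonempty closed convex set $K\subset\Omega$ there is a subsequence such that
$$\operatorname{dist}(x_{n_j},K)\to\limsup_n\operatorname{dist}(x_n,K),\qquad r_{n_j}\to0,\qquad\limsup_j\langle Gx_{n_j},x_{n_j}-P_Kx_{n_j}\rangle\le0.$$

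*Proof* Take $p=P_Kx_n$ in (3.1). Then $a_n=\operatorname{dist}(x_n,K)^2$ satisfies $a_{n+1}\le a_n+\varphi_nb_n$ for large $n$, where
$$b_n=-c_1r_n^2/\varphi_n-2\langle Gx_n,x_n-P_Kx_n\rangle+o(1).$$
The inner products are bounded, so Lemma 2.1 applies. Along the resulting subsequence, $r_n^2/\varphi_n$ is bounded and the inner products have nonpositive upper limit. ∎

**Theorem 3.1** Suppose that (C1)–(C4) hold and that the sequence $\{x_n\}$ generated by Algorithm 3.1 is bounded, as it is under (C5). Then $\{x_n\}$ is relatively compact in norm, $\operatorname{dist}(x_n,\Omega)\to0$, and $\|x_{n+1}-x_n\|\to0$.

*Proof* Let $\mathcal H_0$ be the closed linear span of the iterates and one point of $\Omega$. The set $\Omega_0=\Omega\cap\mathcal H_0$ is nonempty, closed, convex and separable. Choose a dense sequence $\{p_i\}$ in $\Omega_0$, and put
$$K_i=\operatorname{conv}\{p_1,\dots,p_i\},\qquad E_i=\limsup_n\operatorname{dist}(x_n,K_i).$$
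The numbers $E_i$ decrease to some $E\ge0$. We show that $E=0$.

Apply Lemma 3.4 to each $K_i$. This gives indices $n_1<n_2<\cdots$ such that $v_i=x_{n_i}$ and $w_i=P_{K_i}v_i$ satisfy

$$\|v_i-w_i\|\ge E-\tfrac1i,\qquad r_{n_i}\le\tfrac1i,\qquad\langle Gv_i,v_i-w_i\rangle\le\tfrac1i. \tag{3.3}$$

From now on, $i$ runs through a subsequence along which $v_i\rightharpoonup q$. Then $u_{n_i}\rightharpoonup q$, so Lemma 3.1(ii) gives $q\in\Omega$. Since $\mathcal H_0$ is weakly closed, $q\in\Omega_0$.

Fix $l$. For $w\in K_l$ we have
$$\|v_i-w\|^2\ge\|v_i-q\|^2+2\langle v_i-q,q-w\rangle.$$
The last term tends to zero uniformly in $w\in K_l$, because $K_l$ is a polytope. Hence $\limsup_i\|v_i-q\|\le E_l$. Letting $l\to\infty$, we obtain

$$\limsup_i\|v_i-q\|\le E. \tag{3.4}$$

By density, $q_i:=P_{K_i}q\to q$. From (2.1), (3.3) and (3.4),
$$\limsup_i\|w_i-q_i\|^2\le\limsup_i\big(\|v_i-q_i\|^2-\|v_i-w_i\|^2\big)\le E^2-E^2=0.$$
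Thus $w_i\to q$. Since $\{Gv_i\}$ is bounded, (3.3) now yields $\limsup_i\langle Gv_i,v_i-q\rangle\le0$. Condition $(S)_+$ gives $v_i\to q$. Hence $\|v_i-w_i\|\to0$, and $E=0$ by (3.3).

Consequently, for each $\delta>0$, all but finitely many iterates lie within distance $\delta$ of a compact subset of $\Omega$. So $\{x_n\}$ is totally bounded and $\operatorname{dist}(x_n,\Omega)\to0$.

Finally, (3.1) with $p=P_\Omega x_n$ gives $\|x_{n+1}-P_\Omega x_n\|\to0$. Therefore $\|x_{n+1}-x_n\|\to0$. ∎

### 3.2 Strong convergence

**Theorem 3.2** Suppose that (C1)–(C4) hold, that $f$ is continuous, and that $\{x_n\}$ is bounded, as it is under (C5). If $x^\dagger\in\Omega$ satisfies

$$\langle x-f(x),x-x^\dagger\rangle>0\qquad\forall x\in\Omega\setminus\{x^\dagger\}, \tag{3.5}$$

then $x_n\to x^\dagger$ in norm, and $x^\dagger$ is the unique solution of (1.1).

More generally, let $\Gamma\subset\Omega$ be nonempty, closed and convex, with $\langle Gx,x-P_\Gamma x\rangle>0$ for all $x\in\Omega\setminus\Gamma$. Then $\operatorname{dist}(x_n,\Gamma)\to0$.

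*Proof* Take the subsequence given by Lemma 3.4 for $K=\Gamma$. By Theorem 3.1 we may assume that it converges in norm to some $q\in\Omega$. Continuity gives $\langle Gq,q-P_\Gamma q\rangle\le0$, so $q\in\Gamma$. Hence $\limsup_n\operatorname{dist}(x_n,\Gamma)=0$. The choice $\Gamma=\{x^\dagger\}$ gives $x_n\to x^\dagger$.

For $x\in\Omega\setminus\{x^\dagger\}$, apply (3.5) at $x^\dagger+t(x-x^\dagger)$, divide by $t$, and let $t\downarrow0$. This gives $\langle Gx^\dagger,x-x^\dagger\rangle\ge0$, so $x^\dagger\in Z$. Any $x\in Z$ satisfies $\langle Gx,x-x^\dagger\rangle\le0$, and so equals $x^\dagger$ by (3.5). ∎

**Remark 3.1** Let $f$ be Lipschitz. Suppose that for each $\delta>0$ there is $m_\delta>0$ with
$$\langle Gx-Gy,x-y\rangle\ge m_\delta\|x-y\|^2\quad\text{whenever }\|x-y\|\ge\delta.$$
Then (C3) and (C5)(a) hold. Lemma 2.2 provides $x^\dagger\in Z$, and strict monotonicity gives (3.5). This class includes contractions, Lipschitz maps with $I-f$ strongly monotone, and Meir–Keeler contractions (see [9, Proposition 2]). In particular, Theorem 3.2 contains [3, Theorem 3.1].

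**Corollary 3.1** Suppose that (C1)–(C4) hold and that $f$ is nonexpansive with a nonempty bounded fixed point set. Then $Z\ne\emptyset$ and $\operatorname{dist}(x_n,Z)\to0$.

*Proof* By Lemmas 3.3 and 2.2, $\{x_n\}$ is bounded and $Z$ is nonempty, closed and convex. Let $x\in\Omega$ and $p\in Z$ satisfy $\langle Gx,x-p\rangle\le0$. Since $\langle Gp,x-p\rangle\ge0$, inequality (2.2) gives $Gx=Gp$, and then $\langle Gp,x-p\rangle=0$. Hence $\langle Gx,y-x\rangle=\langle Gp,y-p\rangle\ge0$ for all $y\in\Omega$, that is, $x\in Z$. So Theorem 3.2 applies with $\Gamma=Z$. ∎

For Lipschitz $f$ we can go beyond (3.5), because the iterates follow the flow (2.4) on $\Omega$. Put $t_n=\sum_{k<n}\varphi_k$, and let $W$ be the set of norm cluster points of $\{x_n\}$.

**Lemma 3.5** Under the hypotheses of Theorem 3.1, let $G$ be $\ell$-Lipschitz. If $m_j\to\infty$ and $x_{m_j}\to q$, then for every $T>0$

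$$\max\big\{\|x_n-\Phi_{t_n-t_{m_j}}q\|:\ n\ge m_j,\ t_n-t_{m_j}\le T\big\}\to0. \tag{3.6}$$

Moreover, $\Phi_T(W)=W$.

*Proof* By Theorem 3.1, $q\in\Omega$. Let $\psi(t)=\Phi_tq$, and let $B$ bound $\|G\psi\|$ on $[0,T]$. By (2.5), $B$ also bounds $\|\psi'\|$ and $\|\nu\|$.

Fix a large $j$ and write $\tau_n=t_n-t_{m_j}$, $p_n=\psi(\tau_n)$ and $e_n=\|x_n-p_n\|^2$. Consider $n\ge m_j$ with $\tau_{n+1}\le T$. Since $\nu(t)\in N_\Omega(\psi(t))$, we have $\langle\nu(t),x_n-\psi(t)\rangle\le B\operatorname{dist}(x_n,\Omega)$. Therefore
$$\begin{aligned}\|x_n-p_{n+1}\|^2-e_n&=2\int_{\tau_n}^{\tau_{n+1}}\langle G\psi(t)+\nu(t),x_n-\psi(t)\rangle\,dt\\&\le2\varphi_n\langle Gp_n,x_n-p_n\rangle+2B\varphi_n\operatorname{dist}(x_n,\Omega)+O(\varphi_n^2).\end{aligned}$$
Insert this into (3.1) with $p=p_{n+1}$, and use $\|p_{n+1}-p_n\|\le B\varphi_n$. We obtain
$$e_{n+1}\le e_n-2\varphi_n\langle Gx_n-Gp_n,x_n-p_n\rangle+\varphi_n\zeta_n\le(1+2\ell\varphi_n)e_n+\varphi_n\zeta_n.$$
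Here $\zeta_n\ge0$ can be chosen independently of $j$, and $\zeta_n\to0$ by Theorem 3.1 and (C4). Iterating gives
$$e_n\le e^{2\ell T}\Big(\|x_{m_j}-q\|^2+T\sup_{k\ge m_j}\zeta_k\Big),$$
which proves (3.6).

Given $x_{m_j}\to q$, choose $n_j$ with $t_{n_j}-t_{m_j}\to T$. This is possible because $\varphi_n\to0$ and $t_n\to\infty$. Then (3.6), used with $T+1$, gives $x_{n_j}\to\Phi_Tq$. Thus $\Phi_T(W)\subset W$.

Conversely, given $x_{n_j}\to q'$, choose $m_j\to\infty$ with $t_{n_j}-t_{m_j}\to T$. By compactness we may assume that $x_{m_j}\to q\in W$. Then $q'=\Phi_Tq$. ∎

We call $x^\dagger\in Z$ *globally asymptotically stable* if $\Phi_tq\to x^\dagger$ for all $q\in\Omega$, and each neighborhood $U$ of $x^\dagger$ in $\Omega$ contains a relatively open neighborhood $V$ with $\Phi_t(V)\subset U$ for all $t\ge0$. With Theorem 3.1 and Lemma 3.5 available, the next proof follows the usual limit set arguments of stochastic approximation; see Benaïm [22].

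**Theorem 3.3** Suppose that (C1)–(C4) hold, that $f$ is Lipschitz, and that $\{x_n\}$ is bounded, as it is under (C5).

(i) If $x^\dagger\in Z$ is globally asymptotically stable for (2.4), then $x_n\to x^\dagger$ in norm.

(ii) If $I-f=\nabla g$ for some $g:\mathcal H\to\mathbb R$ and $Z$ is at most countable, then $\{x_n\}$ converges in norm to a point of $Z$.

*Proof* By Theorem 3.1, $W$ is a nonempty compact subset of $\Omega$. It is connected, because $\{x_n\}$ is relatively compact and $\|x_{n+1}-x_n\|\to0$.

(i) Take $U$ and $V$ as in the definition. The relatively open sets $\Phi_t^{-1}(V)$, $t\ge0$, cover $W$, so finitely many of them do. For large $T$ it follows that $W=\Phi_T(W)\subset U$. Since $U$ is arbitrary, $W=\{x^\dagger\}$.

(ii) By (2.5), $\frac d{dt}g(\psi(t))=-\|\psi'(t)\|^2$. A trajectory that is constant on an initial interval starts in $Z$. Hence

$$g(\Phi_tq)<g(q)\qquad(q\in\Omega\setminus Z,\ t>0). \tag{3.7}$$

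Suppose that $\{g(x_n)\}$ does not converge. Choose $\kappa\notin g(Z)$ and $\kappa'$ with
$$\liminf g(x_n)<\kappa<\kappa'<\limsup g(x_n).$$
There are indices $m_j<n_j$, with $m_j\to\infty$, such that
$$g(x_{m_j})\le\kappa<g(x_n)\quad(m_j<n\le n_j),\qquad g(x_{n_j})\ge\kappa'.$$
Passing to a subsequence, assume that $x_{m_j}\to q$ and $t_{n_j}-t_{m_j}\to T\in[0,\infty]$. Since also $x_{m_j+1}\to q$, we have $g(q)=\kappa$. Thus $q\notin Z$.

If $T=0$, then (3.6) gives $x_{n_j}\to q$, contrary to $g(x_{n_j})\ge\kappa'$. If $T>0$, fix $t\in(0,T)$ and choose $k_j\in(m_j,n_j]$ with $t_{k_j}-t_{m_j}\to t$. Then $x_{k_j}\to\Phi_tq$, so $g(\Phi_tq)\ge\kappa$. This contradicts (3.7).

Hence $g$ is constant on $W$. Since $\Phi_1(W)=W$, (3.7) forces $W\subset Z$. A nonempty countable connected metric space is a single point, so $\{x_n\}$ converges. ∎

**Remark 3.2** Theorems 3.1–3.3 use Steps 2 and 3 only through Lemma 3.1 and the fact that $y_n\in C$. They therefore hold for any other construction of $y_n$ and $z_n$ with these properties, as long as $\Omega$ is closed and convex. For the other three algorithms of [3], the two assertions of Lemma 3.1 are given in [3, Lemmas 3.5–3.10].

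### 3.3 Necessity of the conditions

Take $C=\mathcal H$, so that $\Omega=M^{-1}(0)$, and fix a continuous map $f$. Let $\mathcal M_L$ be the set of monotone, $L$-Lipschitz, sequentially weakly continuous operators $M$ for which some $x^\dagger\in\Omega$ satisfies (3.5). By the last paragraph of the proof of Theorem 3.2, which does not use (C3), this point $x^\dagger(M)$ is the unique solution of (1.1).

A *continuous method* is a sequence of maps $X_n:\mathcal M_L\to\mathcal H$, each continuous with respect to uniform convergence of operators on bounded sets. Such a method may use complete knowledge of $f$ and $M$.

**Theorem 3.4** Let $G=I-f$ be monotone and Lipschitz. Suppose that $(S)_+$ fails at a point $p$ with $Gp\ne0$. Then, for every $L>0$ and every continuous method, there is $M\in\mathcal M_L$ such that $X_n(M)$ does not converge in norm to $x^\dagger(M)$.

In particular, for every choice of parameters and starting points, Algorithm 3.1 fails to converge in norm to $x^\dagger$ on some problem satisfying (C1), (C2) and (3.5).

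*Proof* We construct nested sets whose selected points stay away from the point selected in their intersection. We then apply a gliding hump argument.

*Step 1: the points.* Take $v_k\rightharpoonup p$ with $\inf_k\|v_k-p\|>0$ and $\limsup\langle Gv_k,v_k-p\rangle\le0$. By monotonicity, $\langle Gv_k-Gp,v_k-p\rangle\to0$.

Let $\ell>0$ be a Lipschitz constant of $G$. Choose $0<\delta\le\inf_k\|v_k-p\|$ with $\ell\delta\le\|Gp\|/4$, and put $h_k=\delta(v_k-p)/\|v_k-p\|$. Then $h_k\rightharpoonup0$, and
$$0\le\langle G(p+h_k)-Gp,h_k\rangle\le\langle Gv_k-Gp,h_k\rangle\to0.$$
Hence $\pi_k:=\langle G(p+h_k),h_k\rangle\to0$. Define
$$\sigma_k=|\pi_k|^{1/2}+\tfrac1k,\qquad w_k=p+h_k-\sigma_k\frac{Gp}{\|Gp\|}.$$
The Lipschitz bound gives
$$\begin{aligned}\langle Gw_k,w_k-p\rangle&\le\pi_k+\ell\delta\sigma_k-\sigma_k(\|Gp\|-\ell\delta-\ell\sigma_k)\\&\le(1+\ell)\sigma_k^2-\tfrac12\|Gp\|\sigma_k.\end{aligned}$$
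After discarding finitely many terms, we have $\|w_k-p\|\ge\delta/2$ and $\mu_k:=\frac12\langle Gw_k,p-w_k\rangle>0$. Since $w_m\rightharpoonup p$, we can pass to a subsequence such that

$$\langle Gw_k,w_m-w_k\rangle\ge\mu_k\qquad(m>k). \tag{3.8}$$

*Step 2: the sets.* Let $\Omega_k=\overline{\operatorname{conv}}\{w_m:m\ge k\}$. These sets are weakly compact and decreasing, and each contains $p$. If $x$ lies in all of them, then
$$\|x-p\|^2\le\sup_{m\ge k}\langle x-p,w_m-p\rangle\to0.$$
Thus $\bigcap_k\Omega_k=\{p\}$.

We have $\Omega_k=\operatorname{conv}(\{w_k\}\cup\Omega_{k+1})$. So (3.8) and monotonicity give

$$\langle Gx,x-w_k\rangle\ge\langle Gw_k,x-w_k\rangle>0\qquad(x\in\Omega_k\setminus\{w_k\}). \tag{3.9}$$

*Step 3: the operators.* Let $\mathcal H_1$ be the closed span of the points $w_m$, and fix $k$. Since $\mathcal H_1$ is separable, there are unit vectors $a_i\in\mathcal H_1$ and numbers $\alpha_i$ with
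$$\Omega_k=\{x\in\mathcal H_1:\langle a_i,x\rangle\le\alpha_i\ \ \forall i\ge1\}.$$
Define
$$D_kx=\tfrac12(x-P_{\mathcal H_1}x)+\sum_{i\ge1}2^{-i-1}\big(\langle a_i,x\rangle-\alpha_i\big)_+a_i.$$
Since $p\in\Omega_k$, each positive part is at most $\|x-p\|$. The series therefore converges uniformly on bounded sets. It follows that $D_k$ is monotone, $1$-Lipschitz and sequentially weakly continuous. It vanishes on $\Omega_k$, and for $x\notin\Omega_k$,
$$\langle D_kx,x-p\rangle\ge\tfrac12\operatorname{dist}(x,\mathcal H_1)^2+\sum_i2^{-i-1}\big(\langle a_i,x\rangle-\alpha_i\big)_+^2>0.$$

Given $\gamma_k>0$ with $\sum\gamma_k\le L$, put
$$M_m=\sum_{k\le m}\gamma_kD_k,\qquad M_\infty=\sum_{k\ge1}\gamma_kD_k.$$
Pairing with $x-p$ shows that their zero sets are $\Omega_m$ and $\{p\}$, respectively. In view of (3.9), all these operators belong to $\mathcal M_L$, with $x^\dagger(M_m)=w_m$ and $x^\dagger(M_\infty)=p$.

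*Step 4: the weights.* Suppose that $X_n(M)\to x^\dagger(M)$ for all $M\in\mathcal M_L$. Put $\gamma_1=L/2$ and $n_0=0$. Given $\gamma_1,\dots,\gamma_m$, choose $n_m>n_{m-1}$ with $\|X_{n_m}(M_m)-w_m\|<\delta/4$. By continuity there is $\rho_m>0$ such that $\|X_{n_m}(M)-w_m\|<\delta/4$ for every $M\in\mathcal M_L$ satisfying
$$\|Mx-M_mx\|\le\rho_m\|x-p\|\quad\forall x\in\mathcal H.$$
Set $\gamma_{m+1}=\frac12\min\{\gamma_m,\rho_m\}$.

Then $\sum_k\gamma_k\le L$ and $\sum_{k>m}\gamma_k\le\rho_m$. Since $\|D_kx\|\le\|x-p\|$, the operator $M_\infty$ satisfies the last display for every $m$. Hence $\|X_{n_m}(M_\infty)-p\|\ge\delta/4$ for every $m$. This contradicts $X_n(M_\infty)\to p$.

*Step 5: Algorithm 3.1.* Take $L=\eta/(\lambda_1+\sum\xi_n)$. For $M\in\mathcal M_L$, the quotient in the step size rule is at least $\eta/L$. Hence $\lambda_n=\lambda_1+\sum_{k<n}\xi_k$, independently of $M$.

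Since $C=\mathcal H$, we have $y_n=u_n-\lambda_nMu_n$ and $z_n=u_n-\beta\lambda_nMy_n$. Also, $u_n-x_n$ is the projection of $\theta(x_n-x_{n-1})$ onto the closed ball of radius $\epsilon_n$ about the origin. By induction, each $x_n$ depends continuously on $M$. So Algorithm 3.1 is a continuous method on $\mathcal M_L$. ∎

The class of contractions is invariant under the translations $f\mapsto f+b$, which move the anchor of the method. Asking for the same invariance leads to an exact criterion.

Fix the parameters and starting points of Algorithm 3.1, subject to (C4). We call $f$ *admissible* if, for every $b\in\mathcal H$ and every pair $(C,M)$ satisfying (C1) and (C2),

- the equation $x=P_\Omega(f(x)+b)$ has exactly one solution, and
- Algorithm 3.1 with viscosity map $f+b$ converges to that solution in norm.

In these terms, [3, Theorem 3.1] says that contractions are admissible.

**Theorem 3.5**

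(i) A Lipschitz map $f$ with $\limsup_{\|x\|\to\infty}\langle f(x),x\rangle/\|x\|^2<1$ is admissible if and only if $I-f$ is strictly monotone and of class $(S)_+$.

(ii) A nonexpansive map $f$ is admissible if and only if $I-f$ is a homeomorphism of $\mathcal H$ onto $\mathcal H$.

*Proof* *Necessity.* Let $f$ be Lipschitz and admissible. Suppose that $\langle Gp-Gq,p-q\rangle\le0$ for some $p\ne q$. Take $C=[p,q]$, $M=0$ and $b=(Gp+Gq)/2$. Then $\langle Gp-b,q-p\rangle\ge0$ and $\langle Gq-b,p-q\rangle\ge0$. So both $p$ and $q$ solve $x=P_\Omega(f(x)+b)$, a contradiction. Thus $G$ is strictly monotone.

If $(S)_+$ failed at some $p$, we could choose $b\ne Gp$ and apply Theorem 3.4 to $f+b$, contradicting admissibility. This proves necessity in (i).

Now let $f$ also be nonexpansive. Taking $C=\mathcal H$ and $M=0$ shows that $G$ is bijective. Suppose that $Gv_k\to Gp$ while $\|v_k-p\|\ge\delta>0$. Put $w_k=p+\delta(v_k-p)/\|v_k-p\|$. By (2.2) and monotonicity,
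$$\tfrac12\|Gw_k-Gp\|^2\le\langle Gw_k-Gp,w_k-p\rangle\le\delta\|Gv_k-Gp\|\to0.$$
A subsequence of $\{w_k\}$ converges weakly to some $q$. Since $\{Gw_k\}$ converges in norm, $(S)_+$ shows that this subsequence converges in norm. Then $Gq=Gp$ and $\|q-p\|=\delta$, contrary to injectivity. Hence $G^{-1}$ is continuous.

*Sufficiency.* In (i), each map $f+b$ satisfies (C3) and (C5)(a).

In (ii), injectivity and (2.2) show that $G$ is strictly monotone. If $v_k\rightharpoonup q$ and $\limsup\langle Gv_k,v_k-q\rangle\le0$, then (2.2) gives $Gv_k\to Gq$, and so $v_k\to q$. Thus $G$ is of class $(S)_+$. The only fixed point of $f+b$ is $G^{-1}b$. Hence each map $f+b$ satisfies (C3) and (C5)(b).

In both cases, (3.2) and Lemma 2.2 give a solution $x^\dagger$ of $x=P_\Omega(f(x)+b)$. Strict monotonicity gives (3.5) for $f+b$. Theorem 3.2 completes the proof. ∎

## 4 Theoretical examples

In this section, (C1), (C2) and (C4) are assumed, and $\{e_i\}$ is the standard basis of $\ell^2$.

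**Example 4.1** (No uniform monotonicity) On $\ell^2$, let
$$f(x)_i=\Big(1-\frac1i\Big)\operatorname{sign}(x_i)\min\{(|x_i|-1)_+,1\}.$$
This map is nonexpansive. Each coordinate function $G_i$ of $G$ is an increasing homeomorphism of $\mathbb R$ with $|t|/2\le|G_i(t)|\le|t|$. Hence $G$ is a bijection of $\ell^2$. Its inverse is continuous, because it is continuous in each coordinate and $|G_i^{-1}(s)|\le2|s|$ controls the tails.

By Theorem 3.5(ii), $f$ is admissible. However, $\langle G(2e_i)-G(e_i),e_i\rangle=1/i$. So $G$ is not uniformly monotone even on bounded sets, and $f$ lies outside the classes used in [8–12].

**Example 4.2** (Strict decrease of distances is not enough) On $\ell^2$, let $f(x)_i=(1-1/i)x_i$. Then $\|f(x)-f(y)\|<\|x-y\|$ for $x\ne y$. For any $p\ne0$ we have $Gp\ne0$, and the sequence $p+e_k$ violates $(S)_+$ at $p$. By Theorem 3.4, for every choice of parameters there is a monotone problem with a unique selected solution to which Algorithm 3.1 does not converge in norm.

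**Example 4.3** (Compact changes away from $\Omega$) Let $f=f_0+h$, where $f_0$ is a contraction and $h$ is continuous, has relatively compact range, and vanishes on $\Omega$. Then (C3), (C5)(a) and (3.5) hold, although $I-f$ need be neither Lipschitz nor pseudomonotone. By Theorem 3.2, the iterates converge in norm to the fixed point of $P_\Omega f_0$.

**Example 4.4** (Nonconvex selection) Let $e$ be a unit vector and $a>1$. The function
$$g(x)=\tfrac12\|x\|^2+a\cos\langle e,x\rangle$$
is not convex, and $\nabla g=I-f$ with $f(x)=a\sin(\langle e,x\rangle)\,e$. Conditions (C3) and (C5)(a) hold.

Suppose that $\Omega$ is an affine subspace, and let $Q$ be the orthogonal projection onto its direction space. Equation (1.1) becomes
$$x=P_\Omega0+a\sin(s)\,Qe,\qquad s=\langle e,P_\Omega0\rangle+a\|Qe\|^2\sin s.$$
The scalar equation has finitely many roots. It has at least three if $0\in\Omega$ and $a\|Qe\|^2>1$. By Theorem 3.3(ii), the whole sequence $\{x_n\}$ converges in norm to a stationary point of $g$ on $\Omega$.

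## 5 Conclusions

In the viscosity subgradient extragradient method of [3], condition $(S)_+$ for $I-f$, together with boundedness of $f$ on bounded sets, makes every bounded sequence of iterates relatively compact. Norm convergence then follows from a sign condition on the solution set when $f$ is continuous, and from a stability or gradient assumption when $f$ is Lipschitz. Among nonexpansive maps, those that work for all problems and all translations are exactly those for which $I-f$ is a homeomorphism.

The results give no convergence rate. For a single map $f$, considered without its translates, Theorem 3.4 leaves open the case in which $(S)_+$ fails only at fixed points of $f$.
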